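# Limits on Computing Near-Best Responses in an Evolutionary Social-Learning Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Cultaptation is an evolutionary game in which agents innovate, observe one another, and exploit what they have learned. Carr, Raboin, Parker, and Nau compute ε-best responses for it by a search that takes exponential time and, if only values are kept, polynomial space. We show that no fully polynomial algorithm can replace this search, under standard complexity assumptions. With all numbers written in unary, we prove the following:

1. Approximating the expected per-round utility of a best response to within ε is NP-hard, for every population size and every set of opponents. For each fixed population size, no polynomial-time algorithm plays a symmetric ε-equilibrium unless NP = RP.
2. Approximating the optimal value of a given history of a lone agent is PSPACE-complete.

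The hard games have many payoff values, and their error bounds and probabilities of death and change are inverse polynomials. The first result also gives strong NP-hardness for restless bandits with identical arms that do nothing but occasionally resample their rewards.

**Keywords:** Social Learning, Cultaptation, Computational Complexity, Restless Bandits

## 1 Introduction

An animal can acquire a behavior by trial and error or by copying, and both take time away from using what it already knows. The Cultaptation tournament [14] was organized to find out how this time should be divided. Its game has three main features:

- The payoffs of actions come from one common distribution, and each is occasionally redrawn.
- An agent may exploit only actions that it has learned, and a round spent learning pays nothing.
- Agents die at random, and reproduce in proportion to their utility per round lived.

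Carr, Raboin, Parker, and Nau [4] measure a strategy by its *expected per-round utility* (EPRU). Given $\mu$ actions, payoff set $V$, and probability of death $d$, their algorithm finds an $\epsilon$-best response in time $(\mu|V|)^{O(d^{-1}\log(v_{\max}/d\epsilon))}$. This cost restricted their experiments to $d\ge 0.25$, whereas the tournament used $d=0.02$.

Our objective is to determine whether such growth can be avoided. Throughout, all inputs, including $\epsilon$, are written in unary. Our results are as follows:

1. **Best responses (Section 6).** Approximating the best-response EPRU to within $\epsilon$ is NP-hard. The agent starts with no knowledge, and the result holds whatever the other agents do.

   *Generalizability:* The proof also applies to the long-run average reward of a restless bandit with identical resampling arms.

2. **Near-equilibria (Section 6.4).** For each fixed population size, no polynomial-time algorithm plays a symmetric $\epsilon$-equilibrium in every game unless NP = RP. This limits any replacement for CSLA, the equilibrium-finding procedure of [4].

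3. **Evaluating a history (Section 7).** The recursive procedure Strat of [4] computes the optimal value of an arbitrary history. For a lone agent, approximating this value is PSPACE-complete, so the polynomial-space bound that Strat provides is tight as a complexity classification.

The probabilities of death and change in our games shrink as the instances grow. Some such restriction is to be expected, since the algorithm of [4] is quasi-polynomial for fixed $d$. We have not tried to reduce the degrees of our polynomials, which are large.

## 2 Cultaptation Social-Learning Game

We use the rules in [4, Section 2]. There are $N$ agents and $\mu$ exploitation actions $X_1,\dots,X_\mu$. The actions' initial values are independent draws from a distribution $\pi$ on a finite set $V$ of nonnegative numbers. At the start of each round, each value is independently *redrawn* from $\pi$ with probability $c$. Agents are not told about redraws. Each agent then makes one move.

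**Exploitation.** The agent uses an action that it knows. It receives, and sees, that action's current value.

**Innovation (Inv).** The agent learns the name and current value of a uniformly random unknown action, and receives no utility. This move is legal only while some action is unknown.

**Observation (Obs).** The agent learns an action that a random other agent exploited on the previous round, and what it paid. It receives no utility. If no other agent exploited, it learns nothing.

After each round, each agent independently dies with probability $d$. It is replaced by an agent with no knowledge, whose strategy is chosen from a set $\mathbf S$ by selection or mutation. A strategy maps an agent's own history to a move, possibly at random. The details of selection and mutation will not matter here.

## 3 Motivating Discussion

Cultaptation seems to leave little room for a reduction. All actions obey the same law, no move affects them, and a new value is independent of the old one. The designer of the game cannot even choose which values will be present. Our starting point is that a very rare, very large payoff turns exploitation into inspection.

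**Example 1.** Suppose that a redraw produces a *jackpot*, worth an extra $J$, with probability $q$, and that $cqJ=1$. An action that has not been used for $a$ rounds hides a jackpot with probability about $cqa$. Ignoring it therefore costs about $a$ on the current round. If its last known value is $\Delta$ below the best one, using it every $g$ rounds costs about $\Delta/g+g/2$ per round. This is least at $g=\sqrt{2\Delta}$.

So a *value* encodes a *period*, and the agent faces a scheduling problem. Two difficulties remain. Each period occurs a random number of times, and the agent cannot idle, because the actions that it uses between inspections need inspecting too. Section 6 deals with both.

## 4 Related Work

### 4.1 Social Learning

Rendell et al. [14] describe the tournament. Carr et al. [4] introduce EPRU, Strat, and CSLA, and Carr's dissertation [3] develops approximate versions of these algorithms for larger games. We know of no earlier computational lower bound for Cultaptation.

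### 4.2 Related Computational Techniques

Papadimitriou and Tsitsiklis [12] proved that general restless bandits are PSPACE-hard, and [4] cites this as background. Their arms have freely designed transitions that depend on whether the arm is played, so their theorem does not cover Cultaptation. Indeed, for identical resampling arms with two values, greedy play is optimal [1].

Our first reduction builds on periodic scheduling. Mok et al. [10] used products of primes to prove that scheduling with exact periods is strongly NP-hard. Bar-Noy et al. [2] proved hardness for scheduling with service costs and linearly growing operating costs, which is the kind of cost in Example 1. Guha, Munagala, and Shi [7] and Cella and Cesa-Bianchi [5] transferred this hardness to bandits by designing each arm separately. Pinwheel scheduling has recently been proved NP-hard [8], strongly NP-hard [9], and PSPACE-complete [6].

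We borrow the prime-product encoding, and Whittle's idea [16] of charging a price for each round. In the scheduling and bandit reductions just listed, the input specifies the individual jobs or arms. In Theorem 1 it specifies only one distribution, from which every action is repeatedly resampled. Our second reduction starts from stochastic satisfiability [11] and uses innovation as its source of random bits.

## 5 Formal Model

A game is a tuple $G=(N,\mu,c,\pi,d)$. Every number in an input is a ratio of integers written in unary.

Fix an agent, and number the rounds of its life $1,2,\dots$. Let $u_t$ be its utility on round $t$. Let $Y(t)\in V^\mu$ be the *configuration* of values on that round, and let $Y(0)$ be the configuration just before its first round. As in [4],

$$\mathrm{EPRU}(s\mid G,\mathbf S)=\sum_{r\ge1}d(1-d)^{r-1}\,\frac{\mathbb E[u_1+\dots+u_r]}{r},\tag{1}$$

where the $r$th expectation is for an agent of age $r$ that uses $s$. This is the limiting expected per-round utility of a randomly chosen agent using $s$. Deaths are independent of everything else, so conditioning on age merely suspends the agent's death. In Section 6 we bound each expectation in (1) uniformly over the state of the game at the agent's birth.

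The *best-response EPRU* against opponents $\mathbf S'$ is $\sup_s\mathrm{EPRU}(s\mid G,\mathbf S'\cup\{s\})$. An *$\epsilon$-best response* comes within $\epsilon$ of it. A strategy $s$ is a *symmetric $\epsilon$-equilibrium* if it is an $\epsilon$-best response to $\{s\}$. An algorithm *plays* $s$ if it returns $s(h)$ when given $G$, $\epsilon$, and a history $h$.

For a *lone agent* ($N=1$), Obs returns nothing, and we take $Y(0)\sim\pi^\mu$. Then (1) equals $d\sum_t w_t\,\mathbb E u_t$, where

$$w_t=\sum_{j\ge t}\frac{(1-d)^{j-1}}{j}.$$

The *value* of a history $h$ of length $r$ is

$$\mathrm{Val}(h)=\sup_s\sum_{t\ge1}\frac{w_{r+t}}{w_r}\,\mathbb E[u_{r+t}\mid h].$$

Apart from the normalization by $w_r$, this is the quantity that Strat approximates.

## 6 Hardness of Finding an ε-Best Response

### 6.1 Problem Specification

We reduce from the following problem. The input is a triangle-free graph with at most $n$ vertices and between $1$ and $n$ edges, and an even integer $k$ with $2\le k<n$. In a *yes-instance* the graph has a vertex cover of size at most $k$. In a *no-instance* every vertex cover has size at least $k+2$.

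Distinguishing these cases is NP-hard. Subdividing every edge of a graph twice removes all triangles and raises the cover number by the number of edges [13]. Taking two disjoint copies then creates the gap. Since $n$ is only an upper bound, we may assume that it exceeds any given constant.

Table 1 gives the parameters of the reduction.

| Parameter | Role |
|---|---|
| $\mu=n^3$ | Number of actions |
| $K=k\mu$ | Common factor of the periods |
| $P=4n^{10}$ | Upper bound on the periods |
| $\gamma=1/(8P^2)$ | Gap in cost per round |
| $C=\mu P^2$ | Scale of boundary effects |
| $T=n^{44}$ | Length of an epoch |
| $c=\delta=n^{-200}$, $d=n^{-700}$ | Probabilities of change and death |
| $B=3C$, $J=\delta^{-2}$ | Base value and jackpot bonus |

Table 1: Parameters used in Section 6.

Give each vertex $a$ its own prime $p_a\in(\mu,2\mu]$. There are enough such primes by the prime number theorem. The *period* of an edge $e=\{a,b\}$ is $P_e=Kp_ap_b$, so $2\mu(\mu+1)\le P_e\le P$.

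Let $\pi_0$ give probability $1/(2n^2)$ to the value $B-P_e^2/2$ for each edge $e$, and the remaining probability to $B$. Let $\pi$ return the *jackpot* $B+J$ with probability $\delta$, and otherwise draw from $\pi_0$.

In a configuration without jackpots, an action of value $B$ is a *base action*. Any other action $i$ is an *edge action*, and $P_i$ denotes the period of its edge. A configuration is *typical* if it has no jackpot, every edge is represented, and there are at most $\mu/n$ edge actions.

Under $\pi_0^\mu$, a given edge is absent with probability at most $e^{-n/2}$. By Hoeffding's inequality, there are too many edge actions with probability at most $e^{-n/2}$. Hence, for $x\sim\pi^\mu$,

$$\Pr[x\text{ is jackpot-free but not typical}]\le(n+1)e^{-n/2},\qquad \Pr[x\text{ is not typical}]\le2\mu\delta.\tag{2}$$

### 6.2 Inspection Schedules

Fix a typical configuration $x$ with $M$ base actions, so that $\mu(1-1/n)\le M\le\mu-1$. Put $\Delta_i=B-x_i$.

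**Definition.** A *schedule* $\sigma$ of length $\ell$ assigns to each round $1,\dots,\ell$ either an action or a *reset*. The *age* $a_i(t)$ is the number of $\tau\in[1,t]$ such that none of $\sigma(\tau),\dots,\sigma(t)$ is $i$ or a reset. With $\Delta_{\rm reset}=B$, let

$$\mathrm{cost}(\sigma)=\sum_{t=1}^{\ell}\Big(\Delta_{\sigma(t)}+\sum_i a_i(t)\Big).\qquad\square$$

Put $\lambda=M(M+1)/2$. Let $\eta_i=M$ for a base action and $\eta_i=P_i-\frac12+\lambda/P_i$ for an edge action. Define

$$\Lambda(x)=\sum_i\eta_i-\lambda,\qquad f_i(g)=\Delta_i+\lambda+\tfrac12g(g-1)-\eta_ig.$$

Then $0\le\Lambda(x)\le\mu P$, and expanding gives

$$f_i(g)=\begin{cases}\frac12(g-M)(g-M-1)&\text{for a base action,}\\[2pt] \frac12(g-P_i)(g-P_i-2\lambda/P_i)&\text{for an edge action.}\end{cases}$$

Since $0<2\lambda/P_i\le\frac12$, the following hold for positive integers $g$:

- $f_i(g)=0$ if $g\in\{M,M+1\}$ for a base action, or $g=P_i$ for an edge action. Otherwise $f_i(g)\ge\frac14$.
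- $f_i(g)\ge g$ if $g>P^2$.
- $f_i(1)\le P^2/2$, and $f_i(g)\le f_i(1)$ up to the largest integer zero of $f_i$.

In a schedule without resets, mark the rounds on which $i$ is used, together with $0$ and $\ell+1$. A *gap* of $i$ is a closed interval $[t,t+g]$ between consecutive marks. Its *penalty* is $f_i(g)$.

**Lemma 1.** *If $\sigma$ has length $\ell$, no resets, and total penalty $F$, then*
$$\mathrm{cost}(\sigma)=\Lambda(x)\ell+F-\sum_if_i(1).$$

**Proof.** Suppose that $i$ is used $r_i$ times. Its $r_i+1$ gaps have total length $\ell+1$, and a gap of length $g$ contributes $g(g-1)/2$ to $\sum_ta_i(t)$. Its penalties therefore sum to
$$(r_i+1)(\Delta_i+\lambda)+\sum_ta_i(t)-\eta_i(\ell+1).$$
Now sum over $i$, using $\sum_ir_i=\ell$ and $f_i(1)=\Delta_i+\lambda-\eta_i$. $\square$

**Lemma 2.** *In a yes-instance there is an infinite schedule $\sigma_x$, without resets, that uses every action in every $P$ consecutive rounds. Its prefix of any length $\ell$ costs at most $\Lambda(x)\ell+C$.*

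**Proof.** Number the vertices of a cover with distinct $j\in\{1,\dots,k\}$, and number the edge actions $\nu=1,\dots,\mu-M$. For edge action $\nu$, choose a cover vertex $j$ on its edge. Use this action on the rounds congruent to $j\mu+\nu K$ modulo its period.

No two of these actions conflict. If their cover vertices differ, their rounds differ modulo $K$. If they share the cover vertex $a$, their rounds differ modulo $Kp_a$, because $p_a>\mu$.

Fill the other rounds with the base actions in cyclic order. Edge actions occupy only multiples of $\mu$, and $\mu\ge M+1$. So any $M+1$ consecutive rounds contain all the base actions, and consecutive uses of a base action are $M$ or $M+1$ rounds apart.

In any prefix, then, only the first and last gaps of an action can have positive penalty, and each has penalty at most $f_i(1)$. Lemma 1 gives the bound. $\square$

**Lemma 3.** *In a no-instance, every schedule of length $\ell$ costs at least $(\Lambda(x)+\gamma)\ell-C$.*

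**Proof.** First suppose that there are no resets. We claim that every block of $P^2$ consecutive rounds meets a gap of positive penalty.

Suppose that some block does not. Within it, any $M+1$ consecutive rounds contain all $M$ base actions, and each edge action is used exactly on a residue class modulo its period. Choose one action for each edge $e$, and let $\phi_e$ be its residue.

Let $e$ and $e'$ be disjoint edges, so that $\gcd(P_e,P_{e'})=K$. Suppose that $\phi_{e'}-\phi_e\equiv z\pmod K$ with $0\le z\le M$. By the Chinese remainder theorem, the conditions
$$t\equiv\phi_e\pmod{P_e},\qquad t+z\equiv\phi_{e'}\pmod{P_{e'}}$$
define a residue class modulo $P_eP_{e'}/K\le P^2/2$. Take such a $t$ in the first half of the block. The $M+1$ rounds $t,\dots,t+M$ would then contain $M+2$ different actions, which is impossible.

Now split $\{0,\dots,K-1\}$ into $\lceil K/(M+1)\rceil$ intervals of at most $M+1$ integers each. There are at most $k+1$ intervals, since $K/(M+1)\le k+k/(n-1)$. Group the edges by the interval that contains $\phi_e\bmod K$. We have shown that the edges in one group meet pairwise. The graph is triangle-free, so they have a common vertex. This gives a cover of size at most $k+1$, a contradiction. The claim follows.

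Take $\lfloor\ell/P^2\rfloor$ disjoint blocks. A gap of length $g$ meets at most two of them if $g\le P^2$, and at most $g$ otherwise. Thus a gap of penalty $f>0$ meets at most $8f$ blocks, and $F\ge\gamma\ell-1$. By Lemma 1 the cost is at least $(\Lambda(x)+\gamma)\ell-C$.

If there are $m$ resets, they divide the schedule into $m+1$ schedules without resets, some possibly empty. The cost is at least
$$(\Lambda(x)+\gamma)(\ell-m)-(m+1)C+mB.$$
This suffices because $B\ge\Lambda(x)+\gamma+C$. $\square$

### 6.3 From Schedules to Strategies

The agent's *regret* on round $t$ is $\max_iY_i(t)-u_t$. It always lies in $[0,2J]$.

The formula for $\Lambda(x)$ makes sense for every jackpot-free $x$ and stays in $[0,\mu P]$. Let $\bar\Lambda$ be its mean under $\pi_0^\mu$. By (2), for $x\sim\pi^\mu$,

$$\bar\Lambda-2\mu^2P\delta\le\mathbb E\big[\Lambda(x)\mathbf 1_{x\text{ typical}}\big]\le\bar\Lambda.\tag{3}$$

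**Lemma 4.** *Consider a no-instance, any strategy, and any other agents. Condition on the whole game through a round with typical configuration $x$. The expected regret over the next $T$ rounds is at least $(\Lambda(x)+\gamma)T-2C$.*

**Proof.** Number these rounds $1,\dots,T$, and fix every source of randomness except their redraws.

Let $E_0$ be the event that there is no redraw. On $E_0$ the agent's moves form a fixed schedule $\sigma$, where Inv and Obs count as resets. Its total regret is $\sum_t\Delta_{\sigma(t)}$.

Let $E_{i,\tau}$ be the event that the only redraw gives action $i$ a jackpot on round $\tau$. On this event the game agrees with $E_0$ before round $\tau$. From then on the agent receives the same percepts as on $E_0$, and so follows $\sigma$, until it uses $i$, Inv, or Obs. Hence its regret on a round $t\ge\tau$ is at least $J$ whenever none of $\sigma(\tau),\dots,\sigma(t)$ is $i$ or a reset. For given $i$ and $t$, there are $a_i(t)$ such values of $\tau$.

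These events are disjoint, with $\Pr[E_0]=(1-\delta)^{\mu T}$ and $\Pr[E_{i,\tau}]\ge\delta^2\Pr[E_0]$. Regret is nonnegative and $\delta^2J=1$, so the expected regret is at least $(1-\mu T\delta)\,\mathrm{cost}(\sigma)$. Apply Lemma 3, noting that $\mu T\delta\cdot(\Lambda(x)+\gamma)T=o(1)$. $\square$

This proof allows Obs to reveal anything at all, which is why the opponents are irrelevant.

For a yes-instance, we define a strategy $s^*$ that never observes. It innovates $\mu$ times, and then divides its life into *epochs* of $T$ rounds:

- Each epoch begins with a *scan* that uses $X_1,\dots,X_\mu$ in order.
- If the scan is completed and shows a typical configuration $x$, the rest of the epoch follows $\sigma_x$. Otherwise the rest of the epoch uses $X_1$.
- One rule overrides these: if the previous round showed a jackpot, the agent exploits that action.

**Lemma 5.** *Consider two consecutive epochs of $s^*$. Let $b(x)$ be the supremum of the conditional expected regret in the second epoch, over all pasts that end with configuration $x$ just before the first. For $x\sim\pi^\mu$, we have $\mathbb E\,b(x)\le\bar\Lambda T+7C$.*

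**Proof.** All the bounds below depend only on $x$ and on the redraws during the two epochs. Say that a round is a *miss* if a jackpot exists and the agent does not receive one. Regret is at most $B+J$ on a miss, and at most $B$ otherwise.

Give weight 1 to each jackpot in $x$, weight 1 to each redraw that yields no jackpot, and weight 2 to each redraw that yields one. Let $\omega$ be the total weight. Each such item of weight $j$ has probability at most $\delta^j$, so independence and a union bound give
$$\Pr[\omega\ge1]=O(\mu T\delta),\qquad\Pr[\omega\ge3]=O((\mu T\delta)^3).$$

Three contributions to the regret are negligible:

- Outcomes with $\omega\ge3$ contribute $O((\mu T\delta)^3TJ)=O(\mu^3T^4\delta)=o(1)$.
- Jackpot-free configurations $x$ that are not typical contribute $o(1)$, by (2).
- The charge of $B$ per round on outcomes with $\omega\in\{1,2\}$ contributes $O(\mu T^2B\delta)=o(1)$.

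Next, suppose that $\omega\le2$ and no redraw yields a jackpot. Then the second epoch has no miss. This is clear if $x$ has no jackpot. If $x$ has one, and it survives into the second epoch, then the agent has it by the end of the first scan and holds it until it disappears. If $x$ has two, there are no redraws, and the agent finds one and holds it.

It remains to count the regret when $x$ is typical and there is no redraw, and the misses when $x$ is typical and the only redraw yields a jackpot. Let $\sigma$ be the schedule of length $2T$ that the agent follows when there is no redraw. A single jackpot arriving at $i$ on round $\tau$ is missed on a round $t\ge\tau$ exactly when $\sigma(\tau),\dots,\sigma(t)$ omit $i$. Each such arrival has probability at most $1/J$. The remaining contribution is therefore at most
$$\sum_{t=T+1}^{2T}\Big(\Delta_{\sigma(t)}+\sum_ia_i(t)\Big).$$

Compare this with the cost of the first $T-\mu$ rounds of $\sigma_x$. The scan adds at most $C$ to the $\Delta$ terms. All ages in $\sigma$ are at most $2P$, and after the first $\mu+P\le2P$ rounds of the epoch they agree with those of $\sigma_x$. So the ages add at most $4\mu P^2=4C$. By Lemma 2 the sum is at most $\Lambda(x)T+6C$, and (3) completes the proof. $\square$

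### 6.4 The Lower Bound

**Theorem 1.** *From an instance of the problem in Section 6.1, one can compute in polynomial time parameters $\mu,c,\pi,d$ and numbers $\theta$ and $\epsilon>0$, all in unary, such that the following hold for every $N\ge1$ and every set of opponents:*

*(a) In a yes-instance, the strategy $s^*$ has EPRU at least $\theta+2\epsilon$.*

*(b) In a no-instance, every strategy has EPRU at most $\theta-2\epsilon$.*

**Proof.** Let $\bar v$ be the mean of $\max_ix_i$ under $\pi^\mu$. Condition on any state of the game at the agent's birth. Once every action has been redrawn, the configuration has law $\pi^\mu$. So the law of $Y(t)$ is within $\mu(1-\delta)^t$ of $\pi^\mu$ in total variation, and these distances sum to at most $\mu/\delta$.

Put $D=\mu TJ/\delta=n^{647}$. Then $\sum_{t\le r}\mathbb E\max_iY_i(t)=r\bar v+O(D)$ for every $r$.

In a yes-instance, apply Lemma 5 to each complete epoch after the first. In a no-instance, apply Lemma 4, (2), and (3) to consecutive blocks of $T$ rounds. Using the true laws of the configurations in place of $\pi^\mu$ changes the total bound by $O(TJ\cdot\mu/\delta)=O(D)$. The $O(T)$ rounds left over contribute $O(TJ)$. Since $C/T=o(\gamma)$, we obtain, uniformly in $r$,

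$$\begin{aligned}\text{yes-instance, strategy }s^*:&\quad \mathbb E[u_1+\dots+u_r]\ge r\big(\bar v-\bar\Lambda-o(\gamma)\big)-O(D),\\ \text{no-instance, any strategy}:&\quad \mathbb E[u_1+\dots+u_r]\le r\big(\bar v-\bar\Lambda-\gamma+o(\gamma)\big)+O(D).\end{aligned}\tag{4}$$

When we substitute (4) into (1), the term $O(D)$ is multiplied by
$$\sum_{r\ge1}\frac{d(1-d)^{r-1}}r=\frac{d\ln(1/d)}{1-d},$$
and the product is $o(\gamma)$.

Take $\epsilon=\gamma/8$, and let $\theta$ be $\bar v-\bar\Lambda-\gamma/2$ rounded to a multiple of $\epsilon$. Both means can be computed in polynomial time: $\bar v$ from the $\mu$th power of the distribution function of $\pi$, and $\bar\Lambda$ by conditioning on the binomial variable $M$. $\square$

**Corollary 1.**

*(a) Approximating the best-response EPRU to within $\epsilon$ is NP-hard, however the population size and the opponents are chosen.*

*(b) Fix $N\ge1$. Unless NP = RP, no polynomial-time algorithm plays a symmetric $\epsilon$-equilibrium in every game with $N$ agents. For $N=1$, this is the problem of playing an $\epsilon$-best response.*

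**Proof.** Part (a) is immediate from Theorem 1.

For (b), suppose that an algorithm plays such an equilibrium $s$. Then $\mathrm{EPRU}(s\mid G,\{s\})$ is at least $\theta+\epsilon$ in a yes-instance and at most $\theta-2\epsilon$ in a no-instance. We estimate it by simulation, using a version of the reset events of [4].

If all agents die on two consecutive rounds, the next generation knows nothing and has nothing to observe. Couple two runs of different lengths so that they end together and share the same stationary sequence of configurations, the same deaths, and the same other random choices. After such a pair of rounds, the runs agree. Hence the law of the population after $r$ rounds is within $(1-d^{2N})^{\lfloor r/2\rfloor-1}$ of its limit.

For fixed $N$, polynomially many runs of polynomial length therefore estimate the EPRU to within $\epsilon/2$ with high probability. This gives NP $\subseteq$ BPP, which implies NP = RP. $\square$

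**Corollary 2.** *Consider a restless bandit with $\mu$ identical arms, each of which resamples its reward from $\pi$ with probability $c$ per round. One arm is played and seen per round. Approximating the optimal long-run average reward to within $\epsilon$ is NP-hard, with $\mu,c,\pi,\epsilon$ in unary.*

**Proof.** A lone agent that has innovated $\mu$ times can follow any bandit policy. Conversely, the epochs of $s^*$ form a bandit policy. Divide (4) by $r$ and let $r\to\infty$. $\square$

## 7 Hardness of Evaluating a History

This section does not use the parameters of Section 6.

### 7.1 Problem Specification

The *history problem* takes a game with $N=1$, a legal history $h$, and numbers $\theta$ and $\epsilon>0$. It asks us to distinguish $\mathrm{Val}(h)\ge\theta+\epsilon$ from $\mathrm{Val}(h)\le\theta-\epsilon$.

We reduce from a form of stochastic satisfiability. The variables $z_1,z_2,\dots$ of a CNF formula receive values in order. Some are fair random bits, and the others are chosen by a policy that sees the earlier values. In a yes-instance, some policy always satisfies the formula. In a no-instance, every policy satisfies it with probability at most $1/2$. Each clause has at most three literals, and at most two of either sign.

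Distinguishing these cases is PSPACE-hard. By Shamir's theorem [15], every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $1/2$. Treat the verifier's coins as random variables and the prover's bits as chosen variables. Write the verifier's final test as a circuit of AND and NOT gates, and append a chosen variable for each gate. The usual clauses for these gates, and the unit clause for the output, have the required form.

### 7.2 A Scheduling Game

Let $L$ and $Q$ be positive integers, and put $d=1/L$ and $\beta=1-d$. Define
$$\varphi(p)=(L-1)\beta^p,\qquad\lambda=\tfrac12\big(\varphi(Q)+\varphi(Q+4)\big),\qquad\Delta(p)=p-(L-1)+\varphi(p)-\lambda.$$

**Definition.** In the *scheduling game*, each *job* has a period $p$ and a time $\tau$ at which it was last seen. Its current *window* is $\{\tau+p,\tau+p+1\}$. There are finitely many initial jobs, each with $\tau\le0$. On each round $t\ge1$ the player does one of two things:

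- *Serve* a job. This earns $t-\tau-\Delta(p)$ and resets the job's $\tau$ to $t$.
- *Innovate*. This earns $0$ and creates a job with $\tau=t$, whose period is $Q$ or $Q+4$ with equal probability and is shown to the player.

Earnings on round $t$ are discounted by $\beta^t$. $\square$

A *fault* occurs on round $t$ if a job is served on that round before its window, or if $t$ ends a job's window and the job has not been served in it.

Write $\psi_p(g)=\beta^g(g-p+L-1)$ and $\psi_p(\infty)=0$. If a job is seen at time $\tau$ and next served at time $\tau+g$, we charge a *loss* of $\beta^\tau(\varphi(p)-\psi_p(g))$. Here $g=\infty$ if it is never served again.

**Lemma 6.** *Losses are nonnegative, a service within the window has no loss, and a fault on round $t$ causes a loss of at least $d\beta^t$. Every player's expected earnings equal $\Phi$ minus the expected total loss, where*
$$\Phi=\lambda(L-1)+\sum_{\text{initial jobs}}\beta^\tau\varphi(p).$$

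**Proof.** The first three statements follow from $\psi_p(p)=\varphi(p)$ and
$$\psi_p(g+1)-\psi_p(g)=d\beta^g(p-g).$$

A service on round $t$ has discounted earnings $\lambda\beta^t+\beta^\tau\varphi(p)-\beta^t\varphi(p)$ minus its loss. Sum this over the services of one job. The result is $\beta^{\tau_0}\varphi(p)$, where $\tau_0$ is when the job was first seen, plus $\lambda\beta^t$ for each service, minus all of the job's losses.

For a job created on round $t$, the term $\beta^t\varphi(p)$ has conditional mean $\lambda\beta^t$. So every round contributes $\lambda\beta^t$ in expectation, whichever move is made. Finally, $\sum_{t\ge1}\beta^t=L-1$. $\square$

### 7.3 Encoding a Formula

For each random variable $z_j$, introduce two *conditional clauses* $(z_j)$ and $(\neg z_j)$. Call the formula's own clauses *ordinary*. We may assume that every variable occurs in some clause. Let $n\ge10$ be a sufficiently large bound on the numbers of variables, clauses, and literal occurrences. Set
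$$W=10n,\qquad Z=(n+1)W,\qquad L=5nZ,\qquad Q=4L\lceil\log_2L\rceil,\qquad\Gamma=\frac{\beta^Q}{8L}.$$
Since $1/4\le\beta^L\le1/2$, we have $\beta^Q\le L^{-4}$ and $\Gamma=\Omega(L^{-9})$.

Each clause has a *core* $\{u,u+1\}$ inside a *zone* $\{u-1,\dots,u+2\}$, where
$$u=\begin{cases}Q+jW&\text{for the conditional clause }(\neg z_j),\\ Q+jW+4&\text{for the conditional clause }(z_j),\\ Q+4iZ&\text{for the }i\text{th ordinary clause.}\end{cases}$$
The zones are disjoint and lie strictly between $Q$ and $Q+L$.

If $z_j$ is random, round $jW$ is its *coin round*. We read a period of $Q$ innovated on that round as $z_j=0$, and a period of $Q+4$ as $z_j=1$. The new job's window is then the core of the conditional clause that this value satisfies.

There are three kinds of initial jobs.

**Literal jobs.** List the occurrences of $z_j$ in all clauses, with the positive ones first. The $i$th occurrence gets a job whose first window is $\{t,t+1\}$, where $t=jW+10+i$. The union of these windows is the *chain* of $z_j$. The job is *early* if it is served at $t$, and *late* if it is served at $t+1$.

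If the occurrence's clause has core $\{u,u+1\}$, the job's period is $u-t$ for a positive literal and $u-t-1$ for a negative one. Table 2 shows the result.

| | Early | Late |
|---|---|---|
| Positive literal | core | $\{u+1,u+2\}$ |
| Negative literal | $\{u-1,u\}$ | core |

Table 2: The second window of a literal job.

**Pads.** An ordinary clause with $m$ literals gets $3-m$ jobs whose first window is its core. A conditional clause gets one such job.

**Fillers.** Each round $t\le Q$ that is neither a coin round nor in a chain gets one job. Its first window is $\{t,t+1\}$, or $\{t-1,t\}$ if $t+1$ is a coin round.

Give the pads and fillers distinct times $\tau\in[-4Q,-2Q]$. Their first windows then determine their periods, which exceed $2Q$. All periods lie in $[Q-W,6Q]$, and no initial job has period $Q$ or $Q+4$.

We will need all initial times to be distinct. A literal job has $\tau=2t-u$ if it is positive and $\tau=2t-u+1$ if it is negative, so $-2Q<\tau\le0$. For the $i$th ordinary clause, $\tau+Q$ lies in $(-4iZ,-4iZ+2Z)$, and different values of $t$ give different values of $\tau$. For the two conditional clauses of $z_j$, the values of $\tau+Q$ lie in $(jW,(j+1)W)$ and have opposite parity. These ranges are disjoint, so the times are distinct.

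**Lemma 7.** *In a yes-instance, some player always has total loss $o(\Gamma)$.*

**Proof.** The player serves each filler on its own round and innovates on each coin round. It takes the values of the chosen variables from a policy that always satisfies the formula. It serves all literal jobs of $z_j$ early if $z_j=0$ and late if $z_j=1$, and it innovates on the one remaining round of the chain.

By Table 2, a literal job's second window is the core exactly when its literal is false. Each zone now receives either two jobs, or three jobs of which at least one is a true literal. By Hall's theorem, up to three jobs with two-round windows can all be served unless three windows coincide. They cannot all be the core. They cannot all be another window either, since at most two literals have the same sign. So the player serves all these jobs within their windows.

The job innovated in the chain of $z_j$ has its window within $[Q+jW+11,\,Q+jW+n+16]$. These intervals are disjoint from each other and from the zones, so the player serves these jobs within their windows too. It innovates on every other round.

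The only losses come from each job's final, unserved window. A window starting on round $t$ loses $(L-1)\beta^t$. Every such window starts on round $2Q$ or later:

- Pads and fillers have periods greater than $2Q$.
- Innovated jobs are last seen after round $Q$ and have periods at least $Q$.
- A literal job's third window starts no earlier than $(u-1)+(u-t-1)\ge2Q$.

There are $O(Q)$ jobs by round $Q$, and the later jobs lose at most $\sum_{t>Q}L\beta^{t+Q}\le L^2\beta^{2Q}$. The total loss is $O(LQ\beta^{2Q})=o(\Gamma)$. $\square$

**Lemma 8.** *In a no-instance, every player has expected total loss at least $\Gamma$.*

**Proof.** We turn the player into a randomized policy for the formula. The policy simulates the game. If the player innovates on the coin round of $z_j$, the random bit $z_j$ determines the period. Other innovations use the policy's private coins. For a chosen variable $z_j$, the policy simulates to the end of its chain and sets $z_j=1$ exactly when some positive job of $z_j$ is late. This uses no later random variable.

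Suppose that no fault occurs through round $Q+L$. No first window of an initial job contains a coin round, and all other windows start after round $Q-W>Z$. So the player innovates on every coin round.

Consecutive windows in a chain overlap, so every job after a late job is late. Thus, if some positive job of $z_j$ is late, all its negative jobs are late. If some negative job is early, all its positive jobs are early.

We claim that the job of every false literal has the core as its second window. For a chosen variable, this follows from the policy's rule and Table 2. For a random variable with $z_j=1$, the core of $(z_j)$ is filled by the pad and the innovated job. The positive job of that clause must therefore be late, so all negative jobs are late. Likewise, if $z_j=0$, the job of $(\neg z_j)$ must be early, so all positive jobs are early. This proves the claim.

A false ordinary clause would now have three jobs sharing one two-round window, which forces a fault. So the formula is satisfied whenever no fault occurs through round $Q+L$. Such a fault therefore has probability at least $1/2$, and by Lemma 6 it loses at least $d\beta^{Q+L}\ge2\Gamma$. $\square$

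### 7.4 Returning to Cultaptation

We choose the jackpot so that the chance of finding it makes innovation worth about as much as exploitation. Put
$$c=L^{-20},\qquad\rho=1-c,\qquad q=c^2,\qquad A=\frac{\beta\rho}{c},\qquad J=\frac{1-\beta\rho}{cq}.$$

For each period $p$ in use, let $v(p)$ be $A-\Delta(p)$ rounded to a multiple of $c$. These values are positive and smaller than $J$. They are distinct, because $\Delta(p+1)-\Delta(p)=1-d\varphi(p)\ge\frac12$ for $p\ge Q-W$.

Let $\pi$ give probability $q$ to the jackpot value $J$ and to each $v(p)$ for which $p$ is the period of an initial job. It divides the remaining probability equally between $v(Q)$ and $v(Q+4)$. Let $\mu$ be the number of initial jobs plus $L^2$.

The history $h$ has length $r=c^{-4}$. For each initial job $(p,\tau)$, round $r+\tau$ of $h$ is an innovation that returns a new action of value $v(p)$. Every other round is an Obs that returns nothing. This is a legal history because the initial times are distinct.

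**Proposition 1.** *If $U$ is the optimal expected earnings in the scheduling game, then*
$$\mathrm{Val}(h)=A(L-1)+U+O(cL^7).$$

The proof is in Appendix A.

**Theorem 2.** *The history problem for a lone agent, with unary input, is PSPACE-complete.*

**Proof.** We have $cL^7=L^{-13}=o(\Gamma)$. By Lemmas 6–8 and Proposition 1, $\mathrm{Val}(h)-A(L-1)$ is at least $\Phi-o(\Gamma)$ in a yes-instance and at most $\Phi-\Gamma+o(\Gamma)$ in a no-instance. Take $\epsilon=L^{-10}$, and let $\theta$ be $A(L-1)+\Phi-\Gamma/2$ rounded to a multiple of $\epsilon$. The construction takes polynomial time even with unary output, which proves hardness.

Membership follows from the search in [4]. Since $w_{r+t}/w_r\le(1-d)^t$, a depth of $O(d^{-1}\log(2+v_{\max}/d\epsilon))$ gives error at most $\epsilon/4$. The weight ratios can be approximated in polynomial time by truncating their series. A depth-first evaluation that keeps values and discards the strategy then uses polynomial space. $\square$

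## 8 Conclusion

### 8.1 Algorithms

Unless P = NP, no form of state aggregation, caching, or pruning makes the best-response computation of [4] polynomial in its unary input. This remains true when observation returns nothing, so the difficulty does not come only from predicting other agents. For a lone agent at an arbitrary history, the computation is complete for PSPACE.

### 8.2 Future Work

Our results do not address the tournament's particular parameters, a bounded number of payoff values, or an error that is a fixed fraction of $v_{\max}$. Also, the history in Theorem 2 is legal, but a good strategy need not produce it. For a lone agent starting from birth, we have shown NP-hardness, and the problem lies in PSPACE. Whether it is PSPACE-complete remains open.

## A Proofs

**Proof of Proposition 1.** Number the rounds after $h$ as $1,2,\dots$, and put $H=L^2$.

*Weights.* Comparing the series for $w_{r+t}$ and $w_r$ term by term gives
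$$\beta^t(1-t/r)\le w_{r+t}/w_r\le\beta^t.$$
Utilities are at most $J\le c^{-3}$. So replacing the weights by $\beta^t$ changes the value by at most $JL^2/r\le cL^2$. Since $\beta^H\le e^{-L}$, rounds after $H$ contribute $o(c)$ in both games, and we ignore them. Through round $H$, Inv is always legal. Also, the time since a known action was last seen, the numbers $\Delta(p)$, and the earnings in the scheduling game are all $O(L^2)$ in absolute value.

*Credits.* We account for jackpots when they are discovered. A round's *credit* is:

- its utility, if the agent exploits a value other than $J$;
- $J/(1-\beta\rho)$, if the agent exploits a jackpot from a draw that it has not seen before;
- $\beta\rho J/(1-\beta\rho)$, if the agent innovates a jackpot;
- zero otherwise.

A draw seen on round $t$ is still in place on round $t+j$ with probability $\rho^j$, independently of the past. Hence expected discounted utility is at most expected discounted credit. The two are equal, up to the $o(c)$ tail, for a strategy that exploits a jackpot whenever the previous round showed one.

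Since $qJ/(1-\beta\rho)=1/c$, the conditional expected credit of Inv is exactly $A$. That of Obs is $0$. Exploiting an action last seen $g$ rounds ago with value $v(p)$ has expected credit
$$\rho^gv(p)+(1-\rho^g)\big(A+O(L^2)+1/c\big)=A+g-\Delta(p)+O(cL^4).\tag{5}$$
If the action was last seen with value $J$, the first term on the left is absent, and the expected credit is $O(L^2)$. In all cases it lies between $0$ and $A+O(L^2)$.

*Coupling.* Call a round *exceptional* if the agent exploits an action that has been redrawn since it was last seen, or innovates a value other than $v(Q)$ and $v(Q+4)$. Under any strategy, the probability of an exceptional round by round $H$ is $O(cL^4)$. Until then, known actions correspond to jobs, exploitation corresponds to service, and innovations have the same distribution in both games.

*Upper bound.* Given a Cultaptation strategy, a scheduling player can imitate it, using private coins to simulate the exceptional events. The player replaces Obs by an innovation whose job it ignores, and it innovates forever after an exceptional round.

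Up to and including the first exceptional round, the expected credit is at most $A$ plus the player's earnings plus $O(cL^4)$, by (5). Afterwards it exceeds $A$ plus those earnings by at most $O(L^2)$. The discounts sum to less than $L$, so
$$\mathrm{Val}(h)\le A(L-1)+U+O(cL^5)+O(cL^4\cdot L^2\cdot L).$$

*Lower bound.* Let the agent imitate a scheduling player that earns within $c$ of $U$, until the first exceptional round. Afterwards, let it exploit a jackpot if the previous round showed one, and innovate otherwise. For this strategy, expected utility and expected credit agree up to $o(c)$.

The same estimates now hold in the other direction, except on rounds that follow a jackpot. The probability of seeing any jackpot by round $H$ is at most $qH$, so those rounds cost at most $qH\cdot O(A)\cdot L=O(cL^3)$. Thus $\mathrm{Val}(h)\ge A(L-1)+U-O(cL^7)$. $\square$
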